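\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\mc}{m^{\mathrm{c}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\polar}{\mathsf{polar}}

\title{A Computational Barrier Created by Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the phasing of many haplotypes at once, we study the recovery of $M$ hidden bipartitions of $n$ nodes from noisy parities of nearby nodes, where each parity comes from an unknown one of the bipartitions. For $M$ growing polynomially and below $\sqrt n$, we find the sharp information limit, which is the same on complete graphs, 2-D grids and rings. A polynomial-time algorithm attains it on complete graphs and grids. On a ring of radius $r$ the algorithm also requires about $nM^5/r^2$ samples, which exceeds the limit when $r\ll M^{3/2}$. We prove a matching lower bound for low-degree estimators aided by an oracle. In this sense, one-dimensional locality opens a computational gap in a problem that otherwise has none.
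\end{abstract}

\section{Introduction}

Community recovery asks for hidden labels of nodes, given noisy measurements on pairs of them. When all pairs are equally likely to be measured, two communities can be recovered exactly in polynomial time as soon as they can be recovered at all \cite{abbs,hwx}. In applications such as genome sequencing, however, only nearby pairs are measured. Chen, Kamath, Suh and Tse \cite{ckst} showed that this costs nothing computationally: on rings, lines and grids, nearly linear-time algorithms still reach the information limit. They asked what happens when the number of communities grows with $n$, and how locality then affects the computational barrier. They named polyploid haplotype phasing as a reason to go beyond two communities.

The evidence so far suggests that locality is harmless or even helpful. Efficient algorithms reach the information limit in geometric block models with finitely many communities \cite{gnw,gj,hos}. For a fixed alphabet and a little side information, amenable graphs have no computational gap at all \cite{em}. In coding theory, locality is introduced on purpose to close such gaps \cite{kru}.

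This paper shows that locality can have the opposite effect. We take the model of \cite{ckst} and let each sample come from one of $M$ hidden haplotypes. Our results are summarized below, where $\theta$ is the error rate.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
measurement graph & information limit & computation limit\\ \hline
complete graph & $m^*=nM^2\log(nM)/(1-2\theta)^2$ & $m^*$\\
2-D grid & $m^*$ & $m^*$\\
ring of radius $r$ & $m^*$ & $\max\{m^*,\,nM^5/r^2\}$, up to $\mathrm{poly}\log n$
\end{tabular}
\end{center}

\noindent For instance, take $M=n^{0.4}$ and vertex degree $\sqrt n$. Then $n^{1.8+o(1)}$ samples determine the haplotypes on both the grid and the ring. They suffice for an efficient algorithm on the grid, whereas the computation limit on the ring is $n^{2+o(1)}$.

The information limits and the algorithmic guarantees are unconditional. The lower bound $nM^5/r^2$ is proved for a class of estimators, as is usual for average-case problems. We reduce from a more informative observation model, and locate the low-degree threshold of that model from both sides. That the bound holds for all polynomial-time algorithms remains a conjecture.

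The barrier comes from a symmetry that the problem does not actually have. Pairwise samples measure inner products of binary vectors in $\R^M$, so spectral methods find these vectors up to a rotation. About $M$ vectors determine the rotation, but efficient methods need about $M^2$ of them in a common coordinate frame. Along a ring, the frame drifts before so many can be collected. Our lower bound makes this rigorous through a low-degree counterpart of the Mermin--Wagner argument \cite{mw}.

Section~\ref{sec:model} sets up the problem, Section~\ref{sec:main} gives the algorithm and the theorems, and Section~\ref{sec:disc} lists open questions. All proofs are in the appendices.

\section{Problem Formulation and A Motivating Application}\label{sec:model}

\subsection{Sampling Model}

\noindent\textbf{Measurement Graph.} The graph $\mathcal G$ has $n$ vertices and is one of the following.
\begin{itemize}
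\item \emph{Ring}: the vertices lie on a cycle and are adjacent if their distance is at most $r\le n/2$. The case $r=\lfloor n/2\rfloor$ is the \emph{complete graph}.
\item \emph{Grid}: the vertices form a $\sqrt n\times\sqrt n$ torus and are adjacent if their Euclidean distance is at most $r\le\sqrt n/2$.
\end{itemize}
Both graphs are regular, and $d$ denotes the degree.

\medskip\noindent\textbf{Hidden Communities.} The matrix $X\in\{\pm1\}^{n\times M}$ is uniformly random. Its $i$th row, viewed as a column vector $X_i\in\R^M$, is the label of vertex $i$. Its $k$th column $h_k$ is a \emph{haplotype}, which splits the vertices into two communities.

\medskip\noindent\textbf{Random Sampling and Noise.} Each edge $(i,j)$ independently receives $\mathsf{Poisson}(\lambda)$ samples, so the average sample size is $m=\lambda nd/2$. Each sample independently picks a uniform $k\in\{1,\dots,M\}$, which stays hidden. It reports $X_{i,k}X_{j,k}$, with the sign flipped with probability $\theta$. Here $0\le\theta<1/2$ is fixed, and $\lambda,\theta,M$ are known. For $M=1$ this is the sampling model of \cite{ckst}.

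\medskip\noindent\textbf{Scaling.} We assume throughout that, for an arbitrarily small constant $\alpha>0$,
\begin{equation}\label{eq:scaling}
M\ge n^{\alpha},\qquad d\ge n^{\alpha}M,\qquad n\ge M^2\log^5n .
\end{equation}
The last condition ensures that the complete graph has no barrier of its own.

\subsection{Goal: Exact Recovery in Polynomial Time}

The law of the samples does not change when the columns of $X$ are permuted or negated. An algorithm achieves \emph{exact recovery} if it outputs $X$ up to these operations with probability tending to one, where the probability includes the draw of $X$. We seek the smallest $m$ for which this is possible, both with and without a polynomial bound on the running time.

\subsection{Polyploid Phasing: A Motivating Application}

A polyploid organism, a viral population or a pooled sample carries many versions of one chromosome. A paired read covers two nearby variant sites on one version, and it does not say which version. Our model idealizes this situation: the haplotypes are independent and equally abundant, and, as in \cite{ckst}, only the parity of each read is kept.

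Information limits for the diploid case appear in \cite{svv,kst,csg}, algorithms for the polyploid case in \cite{dv,svb}, and limits for pooled sequencing in \cite{najafi}. We know of no earlier sharp limit or computational threshold for paired reads with a growing number of haplotypes.

\subsection{Other Useful Metrics and Notation}

Let $\rho=1-2\theta$. Let $Z_{i,j}$ be $M/(\lambda\rho)$ times the sum of the samples on edge $(i,j)$, and set $Z_{i,i}=M$. Given $X$, the numbers of samples on $(i,j)$ equal to $\pm1$ are independent Poisson variables with means $\frac\lambda2(1\pm\rho\langle X_i,X_j\rangle/M)$. Hence the variables $W_{i,j}:=Z_{i,j}-\langle X_i,X_j\rangle$ are centered and independent across edges, with variance $\tau^2$, where
\[
\tau^2:=\frac{M^2}{\lambda\rho^2},\qquad \sigma^2:=\frac{\tau^2}{d}=\frac{nM^2}{2m\rho^2}.
\]
Splitting the samples at random into two halves, and using $\lambda/2$ in place of $\lambda$, gives copies $Z',Z''$ with noise $W',W''$ that are independent given $X$.

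We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\polar(A)$ for the orthogonal polar factor of $A$. Matrices carry the Frobenius inner product, and $Q\otimes Q$ is the map $A\mapsto\langle Q,A\rangle Q$. The constants $c,C$ may depend on $\alpha,\theta,\epsilon$, and $n$ is always large. Running times count real arithmetic operations.

\section{Main Results}\label{sec:main}

\subsection{Algorithm}

Our algorithm is called Spectral-Pooling. Fix $0<\epsilon<1$ and $q=\lceil24/\epsilon\rceil$, and divide the vertices into $q$ classes by their first coordinate modulo $q$. The algorithm runs $q$ rounds. In each round, one class serves as \emph{targets}, the next class as \emph{probes}, and all other vertices as \emph{anchors}.

Cut each coordinate cycle into arcs of length between $r/10$ and $r/5$. This divides the vertices into \emph{cells}, and vertices in equal or neighboring cells are adjacent. Let $\cV_u$ be the set of anchors in cell $u$, and let $b_u=|\cV_u|\asymp d$. We write $X_u$ and $Z_{u,v}$ for the corresponding submatrices.

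\begin{itemize}
\item \textbf{Stage 1: spectral estimation.} For each cell $u$, let the columns of $V_u$ be the top $M$ orthonormal eigenvectors of $Z'_{u,u}$.

\item \textbf{Stage 2: stitching the frames.} For equal or neighboring cells put $S_{u,v}=V_u^\top Z''_{u,v}V_v/\sqrt{b_ub_v}$, and define the \emph{link}
\[
R_{u,v}=\polar\big(S_{u,u}^{-1/2}S_{u,v}S_{v,v}^{-1/2}\big).
\]
For $K=\lceil M^2\log^2n/d\rceil$ cells $u$ near cell $0$, combine the links into an orthogonal matrix $R_u$ that carries the frame of $u$ to the frame of $0$. On a ring, take $R_u=R_{0,1}\cdots R_{u-1,u}$ for $0\le u<K$. On a grid, average over paths as described in Appendix~\ref{app:stitch}.

\item \textbf{Stage 3: pooling.} For each probe $i$ in one of these cells $u$, put $y_i'=R_uV_u^\top Z'_{u,i}/\sqrt{b_u}$, and define $y_i''$ from $Z''$ in the same way. Group the probes of each cell into disjoint pairs, $N$ pairs in all. For a pair $(i,j)$, let $Q$ be the symmetric part of $y_i'y_i''^\top-y_j'y_j''^\top$, reset to $0$ if $\|Q\|_\F>4M$. Form the operator
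\[
\widehat\Pi=I-\frac1{4N}\sum_{\text{pairs}}Q\otimes Q
\]
on symmetric matrices, and extract unit vectors $a$ from it by Lemma~\ref{lem:axes}. Among the vectors $\sign(V_0a)$, keep a maximal family whose pairwise inner products are at most $b_0/2$ in absolute value. These are the \emph{seeds}.

\item \textbf{Stage 4: progressive estimation.} Walk through neighboring cells from cell $0$, first for $\lceil\log n\rceil$ steps and then until every cell has been visited again. For each seed $z_0$, update $z_v\leftarrow\sign(Z_{v,u}z_u)$ at each step $u\to v$. This gives a vector $z$ on all anchors.

\item \textbf{Stage 5: local refinement.} For each such $z$, label each target $i$ by $\sign(\sum_jZ_{i,j}z_j)$, summing over the anchors adjacent to $i$.
\end{itemize}
Finally, match the haplotypes and their signs across rounds by correlating the vectors $z$ on common anchors.

\begin{remark}
Stitching local spectral estimates, and expanding by majority vote, are the two ideas of \cite{ckst}. There the unknown phase is a sign, which can be stitched without error. Here it is a rotation, and the errors accumulate until Stage 3 makes the phase discrete.
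\end{remark}

\subsection{Theoretical Guarantees: Rings}

\subsubsection{Minimum Sample Complexity}

Two sample sizes govern the problem:
\[
m^*:=\frac{nM^2\log(nM)}{(1-2\theta)^2},\qquad \mc:=\frac{nM^5}{r^2}.
\]

\begin{theorem}\label{thm:it}
Fix $0<\epsilon<1$, and let $\mathcal G$ be a ring. Exact recovery is possible if $m\ge(1+\epsilon)m^*$. If $m\le(1-\epsilon)m^*$, then every algorithm fails with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:alg}
Fix $0<\epsilon<1$, and let $\mathcal G$ be a ring. Spectral-Pooling achieves exact recovery in polynomial time if
\[
m\ge\max\{(1+\epsilon)m^*,\ \mc\log^5n\}.
\]
In particular, it attains the information limit whenever $r\ge M^{3/2}\log^2n$, which includes the complete graph.
\end{theorem}

The information limit is therefore insensitive to $r$, as it is for $M=1$ \cite{ckst}. We show next that the dependence on $r$ in Theorem~\ref{thm:alg} is not peculiar to our algorithm.

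\subsubsection{The Computational Barrier}

The standard evidence that an estimation problem is hard is the failure of polynomials of super-logarithmic degree \cite{sw,sohn}. Polynomials in the raw samples would be too weak a class here, because Stage 2 multiplies polynomially many matrices. We therefore give the estimator an oracle, and charge it nothing for stitching.

Suppose $r\le n/3$. Cut the ring into $T=\lfloor n/r\rfloor$ arcs of between $r$ and $2r$ vertices each, indexed by $t\in\mathbb Z_T$, with arc $0$ starting at vertex $1$. Let $t(i)$ be the arc of vertex $i$. Take independent Haar orthogonal matrices $O_t$ and independent $M\times M$ standard Gaussian matrices $G_t$. The oracle reveals
\begin{equation}\label{eq:oracle}
Y_i=O_{t(i)}X_i,\qquad U_t=O_t\big(I+\sqrt\delta\,G_t\big)O_{t+1}^\top,\qquad\text{where }\ \delta=\frac{M^2}{\lambda r^2\log^2n}.
\end{equation}
That is, it gives every label without noise in the frame of its own arc, together with noisy links between consecutive frames.

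A \emph{degree-$D$ estimator} is a polynomial $f$ of degree at most $D$ in the entries of $Y_1,\dots,Y_n$, whose coefficients are arbitrary bounded measurable functions of all the links $U_t$. We ask it for a single number,
\[
\Psi:=\frac1{\sqrt M}\sum_{k=1}^MX_{1,k}X_{2,k}X_{3,k}X_{4,k}.
\]
Exact recovery determines $\Psi$, while the trivial estimate $0$ has mean squared error $1$.

\begin{theorem}\label{thm:barrier}
Let $\mathcal G$ be a ring with $r\le n/3$, and let $m\ge m^*$.
\begin{enumerate}
\item[(a)] If $m\le\mc$, then a randomized polynomial-time map turns $(Y,U)$ into samples whose joint law with $X$ is within $o(1)$ in total variation of the model of Section~\ref{sec:model}.
\item[(b)] If $D\ge1$ and $m\le\mc/(D\log n)^{20}$, then every degree-$D$ estimator satisfies
\[
\E(f-\Psi)^2\ge1-C/\sqrt M .
\]
\item[(c)] If $m\ge\mc\log^5n$, then some estimator of degree $O(\log n)$ satisfies $\E(f-\Psi)^2=o(1)$.
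\end{enumerate}
\end{theorem}

Parts (b) and (c) place the threshold of this class at $\mc$, up to logarithmic factors. Suppose that $r\le M^{3/2}n^{-\epsilon}$, and that some polynomial-time algorithm achieved exact recovery near the information limit. By (a), it would compute $\Psi$ exactly from $(Y,U)$ with high probability. By (b), estimators of degree as large as $n^{\epsilon/11}$ do essentially no better than outputting $0$.

\begin{remark}
Theorem~\ref{thm:barrier} is not a lower bound against all polynomial-time algorithms. Low-degree predictions are known to fail for some problems with algebraic structure \cite{zswb,bhjk}.
\end{remark}

\subsubsection{Bottlenecks for Exact Recovery}

The following heuristics explain both thresholds.

\begin{enumerate}
\item[(i)] If all other entries of $X$ are known, then $X_{i,k}$ is seen in roughly Gaussian noise of variance $\sigma^2$. All $nM$ entries are decoded correctly when $nMe^{-1/(2\sigma^2)}\ll1$. This gives $m^*$.

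\item[(ii)] Each link has an error of about $\sigma\sqrt{M/d}$ in operator norm. On a ring these errors add like the steps of a random walk, so a common frame extends over about $d/(M\sigma^2)$ cells. These cells hold about $mr^2/(nM^3)$ vertices. Stage 3 estimates an operator on a space of dimension about $M^2$, and so needs about $M^2$ vertices. Equating the two counts gives $\mc$.
\end{enumerate}

\subsection{Theoretical Guarantees: Grids}

In two dimensions, averaging over paths makes the drift grow only polylogarithmically with the distance. This removes the barrier for every radius allowed by \eqref{eq:scaling}.

\begin{theorem}\label{thm:grid}
Theorem~\ref{thm:it} also holds for grids. On a grid, Spectral-Pooling achieves exact recovery in polynomial time whenever $m\ge(1+\epsilon)m^*$.
\end{theorem}

\subsection{Connection to Independent Component Analysis and Synchronization}

With a single arc, \eqref{eq:oracle} is independent component analysis. Auddy and Yuan \cite{ay} showed that its sample complexity, over a class of source distributions, is linear in the dimension statistically and quadratic for low-degree estimators. The efficient method of Kueng and Tropp \cite{kt} for factoring $XX^\top$ also needs on the order of $M^2$ rows. When $M\asymp n$, Barbier et al.~\cite{bcko} give numerical evidence that exploiting a binary prior is hard. In these works the only resource is the total number of rows. In our setting that number is ample, and the obstacle is the geometry.

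For synchronization over a continuous group, Abbe et al.~\cite{ammss} used a Mermin--Wagner argument to prove statistical impossibility in low dimensions, and used averaging over paths for recovery in higher dimensions. We borrow both ideas. Our model has only a finite symmetry group, so the rotation identity behind the Mermin--Wagner argument acquires correction terms. The main work in Theorem~\ref{thm:barrier}(b) is a recursion showing that these terms stay small at low degree. The recursion ends with Bessel's inequality in the underlying independent variables, a device we take from \cite{sw,sohn}.

\section{Discussion}\label{sec:disc}

With many haplotypes, locality leaves the information limit unchanged but moves the computation limit, and only in one dimension. Several questions remain. Can the barrier be derived from a standard hardness assumption? How does it change when reads reveal both alleles, or link more than two sites as in \cite{ckst}? How many long-range reads suffice to remove it? Finally, Stage 3 runs in polynomial time with a large exponent, and a practical substitute would be valuable.

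\appendix

\section{Preliminaries}

We use three inequalities for $p\times p$ random matrices \cite{tropp}.
\begin{itemize}
\item \emph{Bernstein.} Let $S_j$ be independent and centered with $\|S_j\|\le J$, and let $v$ bound both $\|\sum\E S_jS_j^\top\|$ and $\|\sum\E S_j^\top S_j\|$. Then $\PP\{\|\sum S_j\|\ge x\}\le2p\exp(-x^2/(2v+2Jx/3))$.
\item \emph{Azuma.} For martingale differences with $\|S_j\|\le a_j$, the same probability is at most $2p\exp(-x^2/(8\sum a_j^2))$.
\item \emph{Gaussian series.} If $B_j$ are symmetric with $\sum B_j^2\preceq I$ and $g_j$ are independent standard Gaussians, then $\PP\{\|\sum g_jB_j\|\ge x\}\le2pe^{-x^2/2}$.
\end{itemize}
A Poisson variable is a limit of Bernoulli sums. Hence, given $X$, Bernstein's inequality applies to a sum $\sum_eW_eB_e$ over edges with fixed matrices $B_e$, with
\begin{equation}\label{eq:bern}
v=\tau^2\max\Big\{\Big\|\sum B_eB_e^\top\Big\|,\Big\|\sum B_e^\top B_e\Big\|\Big\},\qquad J=\frac{\tau^2}{M}\max_e\|B_e\|.
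\end{equation}

We also use \cite[Theorem 4.6.1]{vershynin}: with probability at least $1-2e^{-x^2}$, all singular values of an $s\times M$ random sign matrix lie within $C(\sqrt M+x)$ of $\sqrt s$. For a uniform $\xi\in\{\pm1\}^M$ and a symmetric $B$,
\begin{equation}\label{eq:var}
\mathrm{Var}(\xi^\top B\xi)=2\|B\|_\F^2-2\sum\nolimits_kB_{k,k}^2 .
\end{equation}
Lastly, $\|\polar(A)-O\|\le2\|A-O\|$ for every orthogonal $O$.

\begin{lem}\label{lem:reg}
Let $m\ge m^*$, so that $\sigma^2\le1/\log n$. Let $\cI$ range over the sets $\cV_u$ and the sets of anchors adjacent to a target. With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(a)] $\|X_\cI^\top X_\cI/|\cI|-I\|\le C\sqrt{M/d}$.
\item[(b)] For all $k$ and $\eta\in(0,1]$, and every $z\in\{\pm1\}^\cI$ that differs from $h_k$ in at most $\eta|\cI|$ places,
\[
\|X_\cI^\top z/|\cI|-e_k\|^2\le C\big(M/d+\eta^2\log(e/\eta)\big).
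\]
\item[(c)] $\|W_{u,v}\|$ and $\|W'_{u,u}\|$ are at most $C\sigma d$ for all neighboring cells $u,v$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is the singular value bound with $x=\sqrt M$. Taking $x^2=M+s\log(e|\cI|/s)$ and a union bound gives $\|X_S\|^2\le C(M+s\log(e|\cI|/s))$ for every $S\subseteq\cI$ of size $s$. If $S$ is the set where $z\ne h_k$, then $\|X_\cI^\top(z-h_k)\|\le2\sqrt s\,\|X_S\|$. Together with (a), this gives (b).

For (c) we use \cite[Corollary 3.12 and Remark 3.13]{bvh}. Consider a symmetric $p\times p$ matrix with independent centered entries bounded by $B$, whose variances sum to at most $v$ in each row. Its norm exceeds $C\sqrt v+x$ with probability at most $pe^{-cx^2/B^2}$. Truncate our entries at $B=(\tau+\tau^2/M)\log^2n$. By \eqref{eq:bern}, this changes the matrix with probability $n^{-\omega(1)}$ and changes each mean by at most $\tau n^{-\omega(1)}$. Since $B\sqrt{\log n}=o(\tau\sqrt d)$, the norm is at most $C\tau\sqrt d=C\sigma d$.
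\end{proof}

Call a random orthogonal matrix $E$ \emph{$\varepsilon$-balanced} if $\|E-I\|\le\varepsilon$ and its law is invariant under conjugation by signed permutation matrices. Then $\E E$ is a multiple of $I$. Since $E+E^\top-2I=-(E-I)^\top(E-I)$, we get
\begin{equation}\label{eq:bias}
\|\E E-I\|\le\varepsilon^2/2 .
\end{equation}

\begin{lem}\label{lem:walk}
Let $E_1,\dots,E_K$ be $\varepsilon$-balanced $M\times M$ matrices, with each $E_t$ independent of $(E_1,\dots,E_{t-2})$. With probability at least $1-4KMe^{-cx^2}$,
\[
\max_{u\le K}\|E_1\cdots E_u-I\|\le x\varepsilon\sqrt K+2K\varepsilon^2 .
\]
\end{lem}

\begin{proof}
Let $F_t=E_1\cdots E_t$ and $F_0=F_{-1}=I$, so that $F_u-I=\sum_{t\le u}F_{t-1}(E_t-I)$. By \eqref{eq:bias}, the $t$th term is within $2\varepsilon^2$ of $F_{t-2}(E_t-\E E_t)$. For $t$ of a fixed parity, the latter are martingale differences of norm at most $2\varepsilon$. Apply Azuma's inequality to each parity and each $u$.
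\end{proof}

\section{Performance Guarantees of Spectral-Pooling}

This appendix proves Theorem~\ref{thm:alg} and the achievability parts of Theorems~\ref{thm:it} and~\ref{thm:grid}. The number of rounds is constant, so we analyze one round.

\subsection{Stage 1 recovers each cell up to a rotation}

Let $P_u$ be the projection onto the column space of $X_u$. Lemma~\ref{lem:reg} gives $\|Z'_{u,u}/b_u-P_u\|\le C/\sqrt{\log n}$. By the Davis--Kahan theorem,
\begin{equation}\label{eq:dk}
\|V_uV_u^\top-P_u\|\le C/\sqrt{\log n}.
\end{equation}
Put $C_u=V_u^\top X_u/\sqrt{b_u}$ and, within this appendix, $O_u=\polar(C_u)$. By \eqref{eq:dk} and Lemma~\ref{lem:reg}(a), all singular values of $C_u$ are $1+o(1)$. Thus $\|C_u-O_u\|=o(1)$.

\subsection{Stage 2 aligns $K$ cells}\label{app:stitch}

We show that, with probability $1-o(1)$, all $K$ cells satisfy
\begin{equation}\label{eq:aligned}
\|R_uO_u-O_0\|=o(1).
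\end{equation}
If $K=1$, take $R_0=I$. So assume $K\ge2$, which implies $d<M^2\log^2n$ and $K\le2M^2\log^2n/d=o(n/d)$. The cells used below therefore do not wrap around the ring or the torus.

We have $S_{u,v}=C_uC_v^\top+V_u^\top W''_{u,v}V_v/\sqrt{b_ub_v}$, and $W''$ is independent of $V_u,V_v$ given $X$. For the noise term, including the case $u=v$, the variance parameter in \eqref{eq:bern} is at most $C\sigma^2M/d$, and $J\le C\sigma^2/M$. Hence all these noise terms have norm at most $C\sigma\sqrt{M\log n/d}$ with high probability. Without noise, $S_{u,u}^{-1/2}S_{u,v}S_{v,v}^{-1/2}$ would equal $O_uO_v^\top$. The inverse square root is Lipschitz near $I$, so the \emph{error} $E_{u,v}:=O_u^\top R_{u,v}O_v$ of every link obeys
\[
\|E_{u,v}-I\|\le\varepsilon_0:=C\sigma\sqrt{M\log n/d}.
\]

For the analysis, reset an error to $I$ if it violates this bound or if $C_u$ or $C_v$ is singular. With high probability nothing is reset. Each error is now $\varepsilon_0$-balanced. Indeed, replacing $X$ by $X\Gamma$ for a signed permutation matrix $\Gamma$, with the samples held fixed, preserves the joint law. It sends $O_u$ to $O_u\Gamma$ and $E_{u,v}$ to $\Gamma^\top E_{u,v}\Gamma$. Moreover, $E_{u,v}$ depends only on the labels and samples inside $\cV_u\cup\cV_v$.

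\medskip\noindent\textbf{Rings.} Here $O_0^\top R_uO_u=E_{0,1}\cdots E_{u-1,u}$, and
\[
K\varepsilon_0^2\log n\le C\,\frac{\mc\log^4n}{m}\le\frac{C}{\log n}.
\]
Lemma~\ref{lem:walk} with $x=C\sqrt{\log n}$ gives \eqref{eq:aligned}.

\medskip\noindent\textbf{Grids.} Index the cells by $\mathbb Z^2$. Put $j_0=\lceil5/\alpha\rceil$ and $\ell=\lceil K^{1/(2j_0)}\rceil$, and choose the $K$ cells inside $[0,\ell^{j_0})^2$.

For $y=1,\dots,\ell$, consider the lattice path from $(0,0)$ to $(\ell,0)$ through the points $(x,\lfloor y\bar x/\ell\rfloor)$, where $\bar x=\min\{x,\ell-x\}$. From one point to the next it takes one horizontal step and then at most one vertical step. Let $p_e$ be the fraction of these paths that use the directed edge $e$. Each point of abscissa $x$ is selected by a fraction $O(1/(1+\bar x))$ of the values of $y$. It follows that
\[
\sum\nolimits_ep_e\le2\ell,\qquad\sum\nolimits_ep_e^2\le C\log\ell .
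\]

The links $R_{u,v}$ form level $0$. A link of level $j+1$ joins neighboring points of $\ell^{j+1}\mathbb Z^2$. To define it, rotate and scale the paths above so that they join these points. Multiply the level-$j$ links along each path, average the $\ell$ products, and take the polar factor.

We claim that, with high probability, all errors of level $j\le j_0$ are within $\varepsilon_j:=\varepsilon_0(C\log n)^j$ of $I$. Note that $\ell^2\varepsilon_j=o(1)$, because $\ell^2\le4n^{\alpha/5}$ and $\varepsilon_0\le Cn^{-\alpha/2}$. Assume the claim at level $j$, and reset the errors $E_e$ of that level as before, so that they are $\varepsilon_j$-balanced. The error of a link of level $j+1$ is the polar factor of
\[
I+\sum\nolimits_ep_e(E_e-I)+O(\ell^2\varepsilon_j^2)=I+\sum\nolimits_ep_e(E_e-\E E_e)+o(\varepsilon_j),
\]
where we used \eqref{eq:bias}. Each $E_e$ depends only on cells within distance $2\ell^j$ of $e$. The sum therefore splits into $O(1)$ sums of independent terms. By Azuma's inequality, its norm is at most $C\varepsilon_j\log n$ with probability $1-n^{-10}$. A union bound proves the claim at level $j+1$.

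By base-$\ell$ expansion, cell $0$ is joined to each chosen cell $u$ by a path with at most $2\ell$ links of each level below $j_0$. Let $R_u$ be the product along this path. Its error is within $2j_0\ell\varepsilon_{j_0}=o(1)$ of $I$, which is \eqref{eq:aligned}.

\subsection{Stage 3 finds a seed for every haplotype}

Let $a_k=O_0e_k$, and let $\Pi$ be the orthogonal projection onto the span of the matrices $a_ka_k^\top$. We first show that
\begin{equation}\label{eq:pi}
\|\widehat\Pi-\Pi\|=o(1)\quad\text{with probability }1-o(1).
\end{equation}

Condition on the labels of the anchors and on the samples among them. The probes are then independent. A probe $i$ in cell $u$ has $y_i'=FX_i+\xi_i'$ and $y_i''=FX_i+\xi_i''$, where $F=R_uC_u$ obeys $\|F-O_0\|=o(1)$ by \eqref{eq:aligned}. Given $X_i$, the vectors $\xi_i',\xi_i''$ are independent and centered, with covariance $(2\tau^2/b_u)I\preceq C\sigma^2I$.

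Fix a symmetric $A$ with $\|A\|_\F=1$, and let $B=F^\top AF$. Before $Q$ is reset, $\langle A,Q\rangle$ equals
\[
\zeta:=X_i^\top BX_i-X_j^\top BX_j
\]
plus terms involving $\xi',\xi''$, whose mean square is $O(\sigma^2)$. By Markov's inequality, all four vectors $y$ have squared norm at most $2M$ with probability $1-O(\sigma^2)$, and then $Q$ is not reset. Hypercontractivity gives $\E\zeta^4=O(1)$, so resetting changes the mean square by $o(1)$. Since $\|B-O_0^\top AO_0\|_\F=o(1)$, identity \eqref{eq:var} yields
\[
\E\langle A,Q\rangle^2=4\big(1-\langle A,\Pi A\rangle\big)+o(1),
\]
uniformly in $A$. Thus $\|\E\widehat\Pi-\Pi\|=o(1)$.

Each $Q\otimes Q$ is positive semidefinite with norm at most $16M^2$, and its mean has norm at most $5$. As $N\ge cM^2\log^2n$, Bernstein's inequality gives $\|\widehat\Pi-\E\widehat\Pi\|\le C/\sqrt{\log n}$ with high probability. This proves \eqref{eq:pi}.

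The next lemma extracts the vectors $a_k$. Its method, a random contraction after enforcing a spectral constraint, comes from \cite{mss,ss}.

\begin{lem}\label{lem:axes}
Fix $0<\gamma\le1/100$. Given $\widehat\Pi$ with $\|\widehat\Pi-\Pi\|=o(1)$, a randomized polynomial-time algorithm outputs a list of unit vectors with the following properties, with probability $1-o(1)$. Every listed $a$ has $\langle a,a_k\rangle^2\ge1-2\gamma$ for some $k$, and every $k$ occurs in this way.
\end{lem}

\begin{proof}
Let $\{B_j\}$ be an orthonormal basis of the symmetric matrices. By semidefinite programming, minimize $\|\Phi-\widehat\Pi\|$ to accuracy $1/n$ over linear maps $\Phi$ on symmetric matrices satisfying $\sum_j\Phi(B_j)^2\preceq I$. This constraint is a linear matrix inequality by Schur complements, and it does not depend on the basis. It holds for $\Pi$, so $\|\Phi-\Pi\|=o(1)$.

Draw $G=\sum g_jB_j$ with standard Gaussian coefficients, and let $a$ be the top eigenvector of $\Phi(G)$. List $a$ if $\langle aa^\top,\widehat\Pi(aa^\top)\rangle\ge1-\gamma$. This score equals $\sum_k\langle a,a_k\rangle^4+o(1)$, which gives the first property.

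Now fix $k$, and use a basis with $B_1=a_ka_k^\top$. With probability at least $1/2$, we have $\|\sum_{j>1}g_j\Phi(B_j)\|\le\sqrt{2\log(4M)}$. Independently, $g_1\ge\kappa\sqrt{\log(4M)}$ with probability at least $M^{-\kappa^2}$, where $\kappa=20/\gamma$. On both events, $\|\Phi(G)/g_1-a_ka_k^\top\|\le\gamma/8$. Then $\langle a,a_k\rangle^2\ge1-\gamma/4$, and $a$ is listed. Hence $\lceil M^{\kappa^2+1}\rceil$ independent trials find every $k$ with high probability.
\end{proof}

Suppose $\langle a,a_k\rangle\ge\sqrt{1-2\gamma}$. On $\cV_0$, both $h_k$ and $\sqrt{b_0}V_0a$ have norm $\sqrt{b_0}$, and their inner product is $b_0\langle C_0e_k,a\rangle\ge b_0(1-2\gamma-o(1))$. Their squared distance is thus at most $5\gamma b_0$, so $\sign(V_0a)$ differs from $h_k$ in at most $5\gamma b_0$ places.

Two such vectors have inner product above $b_0/2$ in absolute value exactly when they belong to the same haplotype, by Lemma~\ref{lem:reg}(a). Stage 3 therefore returns exactly one seed per haplotype, up to sign.

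\subsection{Stage 4 yields approximate recovery}

Suppose $z_u$ differs from $h_k$ on a fraction $\eta$ of $\cV_u$, and let $\Delta=X_u^\top z_u/b_u-e_k$. On $\cV_v$,
\[
Z_{v,u}z_u/b_u-h_k=X_v\Delta+W_{v,u}z_u/b_u .
\]
The number of errors in $z_v$ is at most the squared norm of this vector. By Lemma~\ref{lem:reg}, the new error fraction is at most $C\eta^2\log(e/\eta)+C/\log n$. Choose the constant $\gamma$ so small that this is at most $\eta/2+C/\log n$ whenever $\eta\le5\gamma$. Lemma~\ref{lem:reg} holds for all $z$ simultaneously, so the bound can be iterated along the walk. At the end, every cell has error fraction $O(1/\log n)$ for every haplotype.

\subsection{Stage 5 achieves exact recovery}

Fix a target $i$ and a haplotype $k$. Let $\cI$ be the set of anchors adjacent to $i$, so that $|\cI|\ge(1-3/q)d$. It meets $O(1)$ cells. By Lemma~\ref{lem:reg}(b), the vector $\Delta=X_\cI^\top z/|\cI|-e_k$ obeys $\|\Delta\|^2\le C\log\log n/\log^2n$. The normalized vote is
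\[
\frac1{|\cI|}\sum_{j\in\cI}Z_{i,j}z_j=X_{i,k}+\langle X_i,\Delta\rangle+\frac1{|\cI|}\sum_{j\in\cI}W_{i,j}z_j .
\]

Stages 1--4 use neither $X_i$ nor any sample at $i$, so we may condition on everything they use. By Hoeffding's inequality, $|\langle X_i,\Delta\rangle|<1/q$ except with probability $n^{-\omega(1)}$. By \eqref{eq:bern}, the last term reaches $1-1/q$ in absolute value with probability at most
\[
2\exp\Big\{-\frac{(1-1/q)^2(1-3/q)}{2\sigma^2(1+1/M)}\Big\}\le2(nM)^{-1-\epsilon/2},
\]
since $1/(2\sigma^2)\ge(1+\epsilon)\log(nM)$. A union bound over $i$ and $k$ shows that all targets are labeled correctly.

On the anchors common to two rounds, estimates of the same haplotype have normalized correlation $\pm1+o(1)$. Estimates of different haplotypes have correlation $o(1)$, by Hoeffding's inequality. The rounds are thus matched correctly. This proves Theorem~\ref{thm:alg} and the achievability part of Theorem~\ref{thm:grid}.

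\subsection{Exhaustive search attains the information limit}

Only Stage 2 used the condition $m\ge\mc\log^5n$. For Theorem~\ref{thm:it}, we skip Stages 2--3 and select the seeds among all $z\in\{\pm1\}^{\cV_0}$ with
\[
\|z-V_0V_0^\top z\|^2\le b_0/\sqrt{\log n}.
\]
By \eqref{eq:dk}, every $h_k$ qualifies. It remains to show that every qualifying $z$ is within $o(b_0)$ of some $\pm h_k$ in Hamming distance. The argument is a simple case of \cite{fkn}.

By \eqref{eq:dk} and Lemma~\ref{lem:reg}(a), $\|z-X_0a\|^2=o(b_0)$ for some $\|a\|\le2$. With $\varphi(x)=||x|-1|$, the average of $\varphi(\langle X_i,a\rangle)$ over $i\in\cV_0$ is then $o(1)$. The function $\varphi$ is $1$-Lipschitz. By symmetrization and contraction, the supremum over $\|a\|\le2$ of the deviation of this average from its mean has expectation $O(\sqrt{M/b_0})=o(1)$.

Hence $S=\langle\xi,a\rangle$, for a fresh uniform sign vector $\xi$, satisfies $\E\varphi(S)=o(1)$. The moments of $S$ are bounded, so Cauchy--Schwarz and \eqref{eq:var} give
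\[
o(1)=\E(S^2-1)^2=(\|a\|^2-1)^2+2\Big(\|a\|^4-\sum\nolimits_k\langle a,e_k\rangle^4\Big).
\]
Thus $a$ is within $o(1)$ of some $\pm e_k$, and the claim follows from Lemma~\ref{lem:reg}(a).

\section{Information-Theoretic Lower Bound}

We prove the converse parts of Theorems~\ref{thm:it} and~\ref{thm:grid}. As in \cite{ckst}, we find a single entry whose flip increases the likelihood. Extra samples can be discarded, so assume $m=(1-\epsilon)m^*$.

Let $\mathcal U$ consist of the vertices whose first coordinate is a multiple of $\lceil\log^2n\rceil$. Then $|\mathcal U|=n^{1-o(1)}$, and each vertex has $O(d/\log^2n)$ neighbors in $\mathcal U$. For $i\in\mathcal U$, let $\cI_i$ be the set of its neighbors outside $\mathcal U$. Condition on an $X$ for which
\[
|\langle X_i,X_j\rangle|\le\sqrt M\log n\quad(i\ne j),\qquad\Big|\sum\nolimits_{j\in\cI_i}X_{j,k}X_{j,l}\Big|\le\sqrt d\log n\quad(i\in\mathcal U,\ k\ne l).
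\]
These bounds hold with high probability.

Fix $i\in\mathcal U$. Let $\Lambda_k$ be the likelihood ratio for flipping $X_{i,k}$, computed from the samples between $i$ and $\cI_i$. The flip multiplies the two Poisson means on edge $(i,j)$ by $1+u_k$, where
\[
u_k=\mp\frac{2\rho}{M}X_{i,k}X_{j,k}\Big(1+O\Big(\frac{\log n}{\sqrt M}\Big)\Big).
\]
A count of mean $\nu$ contributes $\nu\{(1+u_k)^s(1+u_l)^t-1-su_k-tu_l\}$ to $\log\E\Lambda_k^s\Lambda_l^t$. Expand this to second order and sum over the counts. The cross terms and the remainder are $o(1)$, by the conditions on $X$. For bounded $s,t$ and $k\ne l$ we obtain
\begin{equation}\label{eq:mgf}
\log\E\Lambda_k^s\Lambda_l^t=\frac v2(s^2-s+t^2-t)+o(1),\qquad v:=\frac{4\rho^2\lambda|\cI_i|}{M^2}=8(1-\epsilon+o(1))\log(nM).
\end{equation}

Let $\mathcal A_k=\{\log\Lambda_k\ge\sqrt v\}$ and $p=e^{-v/8}$. Markov's inequality with exponents $1/2$ gives $\PP(\mathcal A_k)\le2p$ and $\PP(\mathcal A_k\cap\mathcal A_l)\le2p^2$. Under the law tilted by $\sqrt{\Lambda_k}$, equation \eqref{eq:mgf} shows that $\log\Lambda_k/\sqrt v$ is asymptotically standard normal. It therefore lies in $[1,2]$ with tilted probability at least $c$, and so $\PP(\mathcal A_k)\ge cpe^{-\sqrt v}$. The second moment method yields
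\[
\PP\Big(\bigcup\nolimits_k\mathcal A_k\Big)\ge n^{-o(1)}\min\{1,Mp\}\ge n^{-1+\epsilon-o(1)} .
\]

These events are independent over $i\in\mathcal U$. Thus, with high probability, $\mathcal A_k$ occurs for some pair $(i,k)$, and we take the first such pair. The samples inside $\mathcal U$ are independent of this choice. They contribute a further likelihood ratio $\Lambda'$, and the same expansion gives $\E[1/\Lambda']=1+o(1)$. Hence $\Lambda_k\Lambda'>1$ with high probability.

Both $X$ and the flipped matrix have columns that are distinct up to sign, so their equivalence classes have equal prior probability. The maximum a posteriori rule therefore fails with probability $1-o(1)$, and so does every other rule. \qed

\section{Computational Lower Bound}

This appendix proves Theorem~\ref{thm:barrier}. Here $m=\lambda nr$ and $r\ge M$, and
\begin{equation}\label{eq:key}
\frac{M^3\delta}{r}=\frac{\mc}{m\log^2n},\qquad\frac{\mc}{m}\le\frac{M^3}{r^2}.
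\end{equation}

\subsection{The oracle simulates the samples}

We prove part (a). Since $m^*\le m\le\mc$, we have $r\le M^{3/2}$ and $\lambda\ge\sqrt M$. Let $X_{(t)}$ and $Y_{(t)}$ be the matrices whose rows are the $X_i$ and the $Y_i$ of arc $t$. With high probability, $\|X_{(t)}\|^2\le4r$ for all $t$, and $|\langle X_i,X_j\rangle|\le M/2$ for all $i\ne j$. Condition on such an $X$ and on the $O_t$.

Every edge lies within an arc or joins consecutive arcs. Within an arc, $\langle Y_i,Y_j\rangle=\langle X_i,X_j\rangle$. Between arcs,
\[
Y_{(t)}U_tY_{(t+1)}^\top=X_{(t)}X_{(t+1)}^\top+\sqrt\delta\,X_{(t)}G_tX_{(t+1)}^\top .
\]
The covariance of the last term is $\delta$ times the Kronecker product of $Y_{(t)}Y_{(t)}^\top$ and $Y_{(t+1)}Y_{(t+1)}^\top$. It is known, and its norm is at most $16r^2\delta$. By adding Gaussian noise with the complementary covariance, we obtain independent variables $\zeta_{i,j}\sim\mathcal N(\langle X_i,X_j\rangle,16r^2\delta)$ on all edges.

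Next we apply Gaussian cloning \cite{bbh}. Let $\nu=\lceil2\lambda\rceil$. For each edge, draw independent $g_1,\dots,g_\nu\sim\mathcal N(0,16r^2\delta\nu)$, with average $\bar g$. The variables $x_l=(\zeta_{i,j}+g_l-\bar g)/M$ are independent Gaussians with mean $\langle X_i,X_j\rangle/M$ and variance at most $48/\log^2n$. Clipping $x_l$ to $[-1,1]$ changes its mean by $n^{-\omega(1)}$.

For each clipped $x_l$, draw a random sign with mean $\rho x_l$. These signs are independent, and each is within $n^{-\omega(1)}$ in total variation of a true sample. Output the first $\mathsf{Poisson}(\lambda)$ of them; more than $\nu$ are needed only with probability $e^{-c\lambda}$. There are polynomially many samples, so the total error is $o(1)$. \qed

\subsection{Low-degree estimators fail below $\mc$}

We prove part (b). Put
\[
s_0=\lceil D\log_2n\rceil,\qquad L=2(D+2s_0)\asymp D\log n,\qquad H=\lfloor M^2/(rL^{12})\rfloor .
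\]
The hypothesis and \eqref{eq:key} give $(D\log n)^{20}\le M^3/r^2\le M$ and $M^3\delta/r\ge(D\log n)^{18}$. Consequently,
\begin{equation}\label{eq:param}
L\le CM^{1/20},\qquad H\ge1,\qquad Hr\le M^2/L^{12},\qquad HM\delta\ge L^4 .
\end{equation}
We will show that every degree-$D$ estimator with $\E f^2=1$ satisfies
\begin{equation}\label{eq:goal}
|\E[\Psi f]|\le5L^5/\sqrt M .
\end{equation}
By scaling, every estimator then has mean squared error at least $1-25L^{10}/M\ge1-C/\sqrt M$.

\medskip\noindent\textbf{Step 1: an invariant function.}
Every polynomial on $\R^M$ agrees on the sphere $\|y\|^2=M$ with a harmonic polynomial of no larger degree, which depends linearly on it. All the $Y_i$ lie on this sphere. We may therefore assume that $f$ is harmonic in each $Y_i$. For vectors $x_i\in\R^M$ and matrices $A_t\in\R^{M\times M}$, define
\[
g(x,A)=\E_{O,G}\,f\Big(\big(O_{t(i)}x_i\big)_i,\ \big(O_t(A_t+\sqrt\delta\,G_t)O_{t+1}^\top\big)_t\Big).
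\]
This function is smooth in $A$. It is a polynomial of degree at most $D$ in $x$, and it is harmonic in each $x_i$. Writing $A=I$ when every $A_t=I$, we have $g(X,I)=\E[f\mid X]$. By the invariance of the Haar and Gaussian measures,
\begin{equation}\label{eq:gauge}
g\big((\Gamma_{t(i)}x_i)_i,\ (\Gamma_tA_t\Gamma_{t+1}^\top)_t\big)=g(x,A)\qquad\text{for all orthogonal matrices }\Gamma_t .
\end{equation}

\medskip\noindent\textbf{Step 2: words and patterns.}
Call $\partial_{i,k}=\partial/\partial x_{i,k}$ a \emph{vertex letter} and $\partial_{t,kl}=\partial/\partial(A_t)_{k,l}$ a \emph{link letter}. The index $i$ or $t$ is the \emph{position} of the letter, and $k,l$ are \emph{colors}. A \emph{word} $w$ is a list of $p$ vertex letters and a list of $s$ link letters, so it has $p+2s$ color slots. It acts on $g$ as a differential operator. Put
\[
\mu(w)=\E_X\,(wg)(X,I).
\]

The \emph{pattern} $\pi$ of $w$ consists of $p$, $s$ and the partition of the slots by color. Taking all $\Gamma_t$ in \eqref{eq:gauge} equal to one permutation matrix shows that $\mu(w)$ depends only on the pattern and the positions. Let $\mu_\pi$ be the vector of these values, indexed by all choices of positions. It vanishes if $p>D$.

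We consider only patterns in which every color fills an even number of slots. If $\pi$ has $\kappa$ colors, its \emph{excess} is $e=p/2+s-\kappa\ge0$. Excess zero means that every color occurs exactly twice. Define the weight
\[
\Omega(\pi)=M^{-p/4}\,(M\delta)^{-s/2}\,L^{p+s+e}\,\big(1+n^{D-p}\,2^{s-s_0}\big).
\]
The last factor decreases with $p$, and it at most doubles when $s$ increases by one.

Let $B$ be the maximum of $\|\mu_\pi\|/\Omega(\pi)$ over the finitely many patterns with $p\le D$ and $s\le s_0$. These patterns have at most $L/2$ slots. Steps 3--5 show that $B\le2$.

\medskip\noindent\textbf{Step 3: integration by parts on the cube.}
For a uniform sign $\xi$ and a polynomial $\psi$, we have $\E\psi(\xi)=(\cosh\partial)\psi(0)$ and $\E\xi\psi(\xi)=(\sinh\partial)\psi(0)$. Hence
\begin{equation}\label{eq:stein}
\E\,\xi\psi(\xi)=\sum_{j\ge0}c_j\,\E\,\psi^{(2j+1)}(\xi),\qquad\text{where }\tanh z=\sum_{j\ge0}c_jz^{2j+1},\quad c_0=1,\quad|c_j|\le1 .
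\end{equation}

Call a word \emph{simple} if its vertex letters are distinct. For a simple word, define $\hat\mu(w)$ like $\mu(w)$, but with each vertex letter $\partial_{i,k}$ replaced by multiplication by $X_{i,k}$. By \eqref{eq:stein}, $\hat\mu(w)-\mu(w)$ is a sum over $(j_1,\dots,j_p)\ne0$ of $c_{j_1}\cdots c_{j_p}\mu(\tilde w)$, where $\tilde w$ contains $2j_a$ extra copies of the $a$th vertex letter.

If $\sum_aj_a=j$, then $p$ grows by $2j$ and $e$ grows by $j$. The weight is multiplied by at most $(L^3/\sqrt M)^j$, and there are at most $L^j$ such terms. Restricting norms to the positions that give simple words, and using \eqref{eq:param}, we get
\begin{equation}\label{eq:hat}
\|\hat\mu_\pi-\mu_\pi\|_{\mathrm{simple}}\le B\,\Omega(\pi)\sum_{j\ge1}(L^4/\sqrt M)^j=o(1)\,B\,\Omega(\pi).
\end{equation}

\medskip\noindent\textbf{Step 4: patterns of excess zero.}
Let $e=0$, so that $\kappa=p/2+s$. A simple word determines a set $S$ of $p$ entries of $X$ and a multi-index $\beta$ of size $s$ on the entries of $G$. Gaussian integration by parts gives
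\[
\hat\mu(w)=\delta^{-s/2}\sqrt{\beta!}\;\E\big[f\,X^S\,\mathsf h_\beta(G)\big],
\]
where $X^S$ is the product of the entries in $S$ and $\mathsf h_\beta$ is the normalized Hermite polynomial. The functions $X^S\mathsf h_\beta(G)$ are orthonormal, and each pair $(S,\beta)$ comes from at most $p!\,s!/\beta!$ words.

There are $M(M-1)\cdots(M-\kappa+1)\ge M^\kappa/2$ ways to assign colors to $\pi$, and all of them give the same values of $\hat\mu$. Bessel's inequality thus yields
\[
\tfrac12M^{p/2+s}\,\|\hat\mu_\pi\|^2_{\mathrm{simple}}\le\delta^{-s}\,p!\,s!\,,\qquad\text{so that}\qquad\|\hat\mu_\pi\|_{\mathrm{simple}}\le\sqrt2\,\Omega(\pi).
\]

A word of pattern $\pi$ that is not simple contains $\partial_{i,k}^2$, with the color $k$ occurring nowhere else. Replace $k$ by each of the $M$ colors and add the results. The sum is zero, because $g$ is harmonic in $x_i$. Of its terms, $M-\kappa+1$ equal $\mu(w)$. The other $\kappa-1$ have excess one, and hence weight $L\,\Omega(\pi)$. There are at most $\kappa$ choices for the repeated color, so the positions that are not simple contribute a norm of at most
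\[
\frac{\kappa^2L}{M-\kappa}\,B\,\Omega(\pi)=o(1)\,B\,\Omega(\pi).
\]
Combining these bounds with \eqref{eq:hat}, we obtain
\begin{equation}\label{eq:zero}
\|\mu_\pi\|\le\big(\sqrt2+o(1)B\big)\,\Omega(\pi)\qquad\text{if }e=0 .
\end{equation}

\medskip\noindent\textbf{Step 5: a slowly varying rotation lowers the excess.}
Let $e\ge1$. Then some color $l$ fills at least four slots. Fix one of these slots and an unused color $k$. For a word $w$ of pattern $\pi$, let $w'$ be $w$ with that slot recolored $k$.

Choose numbers $\chi_t\in[0,1]$, which may depend on the positions of $w$. We require $\chi_t=1$ on every arc \emph{touched} by $w$, where a vertex letter touches its own arc and a link letter at $t$ touches arcs $t$ and $t+1$. Let $\Theta=e_ke_l^\top-e_le_k^\top$. Take $\Gamma_t=\exp(z\chi_t\Theta)$ in \eqref{eq:gauge}, and differentiate at $z=0$. This gives $\mathcal Lg=0$, where
\[
\mathcal L=\sum_i\chi_{t(i)}\big(x_{i,l}\partial_{i,k}-x_{i,k}\partial_{i,l}\big)+\sum_t\big\langle\chi_t\Theta A_t-\chi_{t+1}A_t\Theta,\ \nabla_{A_t}\big\rangle .
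\]

Since $\chi=1$ on touched arcs, the commutator $w'\mathcal L-\mathcal Lw'$ is a sum over the slots of $w'$. A slot of color $l$ is recolored $k$, and a slot of color $k$ is recolored $l$ with a minus sign. The commutator therefore equals $\sum w''-w$, where $w''$ ranges over the words obtained from $w'$ by recoloring one more slot from $l$ to $k$.

Now evaluate $w'\mathcal Lg=0$ at $(X,I)$, take expectations, and apply \eqref{eq:stein}. The terms with $j=0$ cancel, and we are left with
\begin{align}
\mu(w)=\sum_{w''}\mu(w'')&+\sum_{j\ge1}c_j\sum_i\chi_{t(i)}\Big\{\mu\big(w'\partial_{i,k}\partial_{i,l}^{2j+1}\big)-\mu\big(w'\partial_{i,l}\partial_{i,k}^{2j+1}\big)\Big\}\notag\\
&+\sum_t(\chi_t-\chi_{t+1})\big\{\mu(w'\partial_{t,kl})-\mu(w'\partial_{t,lk})\big\}.\label{eq:ward}
\end{align}
The second sum appears because the cube is not rotation invariant, and it grows with the number of rotated vertices. The third sum is the cost of twisting the links, and it shrinks when $\chi$ varies slowly.

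In every word on the right of \eqref{eq:ward}, each color fills an even number of slots, and there are $\kappa+1$ colors. The weights of these words compare with $\Omega(\pi)$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
term in \eqref{eq:ward} & change in $(p,s,e)$ & weight is multiplied by at most\\ \hline
first sum & $(0,0,-1)$ & $1/L$\\
second sum & $(2j+2,0,j)$ & $L^{3j+2}M^{-(j+1)/2}$\\
third sum & $(0,1,0)$ & $2L/\sqrt{M\delta}$
\end{tabular}
\end{center}
Suppose that $\sum_i\chi_{t(i)}^2\le a^2$ and $\sum_t(\chi_t-\chi_{t+1})^2\le b^2$ for all positions of $w$. Apply Cauchy--Schwarz to the sums over $i$ and $t$, separately for each choice of positions, and then take the norm over positions. The first sum has at most $L/2$ terms, so
\begin{equation}\label{eq:rec}
\|\mu_\pi\|\le\Big(\frac12+\frac{3aL^5}{M}+\frac{4bL}{\sqrt{M\delta}}\Big)B\,\Omega(\pi),
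\end{equation}
provided that $s<s_0$ or $b=0$. We choose $\chi$ in one of two ways.
\begin{itemize}
\item If $s<s_0$, let $\chi_t=\max\{0,1-\mathrm{dist}(t)/H\}$, where $\mathrm{dist}(t)$ is the distance in $\mathbb Z_T$ to the nearest touched arc. At most $L/2$ arcs are touched, so we may take $a^2=2LHr$ and $b^2=L/H$. By \eqref{eq:param}, the last two terms in \eqref{eq:rec} are both $O(L^{-1/2})$.
\item If $s=s_0$, let $\chi\equiv1$, so that $a=\sqrt n$ and $b=0$. The nonzero terms of the second sum have $p+2j+2\le D$. For them, the last factor of the weight is multiplied by at most $2n^{-4}$. The middle term in \eqref{eq:rec} improves by this factor and becomes $o(1)$.
\end{itemize}
In both cases $\|\mu_\pi\|\le(\frac12+o(1))B\,\Omega(\pi)$. Together with \eqref{eq:zero}, this shows that
\[
B\le\max\big\{\sqrt2+o(1)B,\ (\tfrac12+o(1))B\big\}.
\]
Since $B$ is finite, it follows that $B\le2$.

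\medskip\noindent\textbf{Step 6: conclusion.}
Let $w=\partial_{1,1}\partial_{2,1}\partial_{3,1}\partial_{4,1}$. By the symmetry among colors, $\E[\Psi f]=\sqrt M\,\hat\mu(w)$. This is zero if $D<4$. Otherwise, the pattern $\pi$ of $w$ has $(p,s,e)=(4,0,1)$, and $2^{s_0}\ge n^D$ gives $\Omega(\pi)\le2L^5/M$. By \eqref{eq:hat}, $|\hat\mu(w)|\le(1+o(1))B\,\Omega(\pi)\le5L^5/M$. This is \eqref{eq:goal}. \qed

\subsection{Low-degree estimators succeed above $\mc$}

We prove part (c). Let $N=\lceil M^2\log^4n\rceil$. The vertices $5,\dots,N+4$ lie in arcs $0,\dots,K$, where $K\le(N+4)/r$. Put $R_0=I$ and $R_t=\polar(U_0)\cdots\polar(U_{t-1})$. Then $O_0^\top R_tO_t$ is a product of $t$ independent matrices of the form $\polar(I+\sqrt\delta\,G)$.

Each factor is within $\varepsilon=6\sqrt{M\delta}$ of $I$, except with probability $e^{-cM}$. Resetting it to $I$ in that case makes it $\varepsilon$-balanced. By \eqref{eq:key}, $K\varepsilon^2\le C/\log^3n$. Lemma~\ref{lem:walk} with $x=\log n$ gives
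\begin{equation}\label{eq:ev1}
\max_{t\le K}\|R_tO_t-O_0\|=o(1)\quad\text{with probability }1-e^{-c\log^2n}.
\end{equation}

For $5\le i\le N+4$, let $y_i=R_{t(i)}Y_i$ and $Q_i=y_iy_i^\top-I$. On symmetric matrices, put $\widehat\Pi=I-\frac1{2N}\sum_iQ_i\otimes Q_i$. For an orthogonal $O$, let $\Pi_O$ be the projection onto the span of the matrices $Oe_ke_k^\top O^\top$, and write $\Pi=\Pi_{O_0}$. By \eqref{eq:var}, the mean $\overline\Pi$ of $\widehat\Pi$ given all $O_t$ and $G_t$ is an average of the projections $\Pi_{R_tO_t}$. Since $\|Q_i\|_\F\le M$, Bernstein's inequality gives
\begin{equation}\label{eq:ev2}
\|\widehat\Pi-\overline\Pi\|\le1/\sqrt{\log n}\quad\text{with probability }1-e^{-c\log^3n}.
\end{equation}

Let $\nu$ be the least odd integer above $\log n$, and let $\phi(x)=\sum_{j>\nu/2}\binom\nu jx^j(1-x)^{\nu-j}$. Extending operators by zero on antisymmetric matrices, define
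\[
f=M^{-1/2}\big\langle Y_1Y_2^\top,\ \phi(\widehat\Pi)(Y_3Y_4^\top)\big\rangle .
\]
This estimator has degree at most $4\nu+4$, and $\Psi$ is the same expression with $\Pi$ in place of $\phi(\widehat\Pi)$. Given everything except $X_1,\dots,X_4$, the matrices $Y_1Y_2^\top$ and $Y_3Y_4^\top$ are independent and isotropic. Therefore
\[
\E(f-\Psi)^2=M^{-1}\,\E\|\phi(\widehat\Pi)-\Pi\|_\F^2 .
\]

On the events in \eqref{eq:ev1} and \eqref{eq:ev2}, we have $\|\widehat\Pi-\Pi\|=o(1)$. Also, $\phi(x)=1-\phi(1-x)$ has absolute value $n^{-\omega(1)}$ when $x=o(1)$. Hence $\phi(\widehat\Pi)$ is within $n^{-\omega(1)}$ of a projection of rank $M$ that lies within $o(1)$ of $\Pi$ in operator norm. The squared Frobenius distance is then $o(M)$.

Outside these events we use $|\phi(x)|\le(1+2|x|)^\nu$. If only the event in \eqref{eq:ev1} fails, then $\|\phi(\widehat\Pi)\|\le5^\nu=n^{O(1)}$. In all cases, $\|\phi(\widehat\Pi)\|\le e^{O(\log^2n)}$. By the stated probabilities, both cases contribute $o(1)$ to the expectation. \qed

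\end{document}
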